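# Cooperative opinion dynamics on multiple interdependent topics: Generic clusters and a zero–one law under smooth feedbacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cooperative opinion model of Ahn et al., consensus has been characterized for positive semidefinite coupling matrices. We treat all symmetric nonnegative coupling matrices on a fixed undirected network. When the sign function in the cross couplings is realized by a sigmoid, the cluster patterns reached from a set of initial states of positive measure are exactly the finest patterns that an equilibrium can have. Their basins are open, together have full measure, and consist of exponentially convergent solutions. Hence complete consensus is reached either from every initial state or from almost none. In contrast, deciding whether a single topic reaches consensus on a set of positive measure is NP-complete. If the sigmoid also enters the direct couplings, the classification holds when the direct gains dominate the cross gains by an explicit factor. For the discontinuous and fractional-power sign functions, we give an exact condition for consensus from all initial states and show that the zero–one law fails.

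**Index Terms.** Cooperative opinion dynamics, matrix-weighted consensus, interdependent topics, clustering, basins of attraction.

## I. Introduction

An opinion on one topic is often tied to opinions on others. Linear models of this interdependence were studied in [3], [4], and consensus with constant positive semidefinite matrix weights in [5]. Ahn, Tran, Trinh, Moore, Ye and Liu [1] proposed a nonlinear model in which a disagreement on one topic draws two agents together on other topics. A journal version appeared as [2]; our comparisons and statement numbers refer to [1].

Each edge of their model carries a coupling matrix. Its diagonal entries are *direct couplings*, and its other entries are *cross couplings*. For positive semidefinite coupling matrices, their main theorem says that a topic reaches consensus if and only if an associated graph is connected [1, Theorem 3]. For indefinite matrices, complete consensus holds if the network is *all-topic coupled*, meaning that the direct couplings of each topic connect all agents [1, Theorem 4]. The authors point out that this condition is only shown to be sufficient [1, Remark 4], and they report a simulation that reaches complete consensus without it. This leaves open which outcomes indefinite couplings actually produce.

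General consensus theory answers only part of this question. With smooth feedbacks, each topic follows a consensus system with symmetric nonnegative weights. The theorem of Hendrickx and Tsitsiklis [6] then gives convergence, and agreement across the edges whose weights have infinite integral. It does not identify these edges when the weights depend on the state. Results on the avoidance of unstable equilibria [7], [8] do not apply directly either, because every equilibrium of the present model turns out to be Lyapunov stable. The closest analogue of our answer that we know is the selection of maximal independent sets by competitive Lotka–Volterra dynamics, studied by Mooij and Kryven [9]. There the relevant equilibria are isolated.

The contributions of this paper are as follows.

First, the semidefiniteness hypothesis is removed from [1, Theorem 3], for every feedback law of [1] (Theorem 1). This step is elementary and concerns consensus from *all* initial states.

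Second, and mainly, for sigmoid cross couplings we classify the outcomes of *almost all* initial states, for arbitrary symmetric nonnegative coupling matrices (Theorem 2). The possible outcomes depend only on which gains are nonzero. In particular, all-topic coupling is necessary even for complete consensus to have positive probability (Corollary 1). The classification extends to sigmoid direct couplings under an explicit gain condition. To our knowledge, no such classification has been given before.

Third, for sigmoid cross couplings we find exactly when a given topic reaches consensus with positive probability. The condition can be checked edge by edge on trees and homogeneous networks, and is NP-complete to decide in general (Theorem 3).

Section II describes the model, and Section III contains the analysis. Section IV applies the results to examples and shows that the smoothness and gain conditions cannot be dropped. Section V concludes.

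## II. Modeling

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $n\ge2$ agents and $m$ edges, and let $\mathcal T=\{1,\dots,d\}$ be the set of topics. The opinion of agent $i$ on topic $p$ is $x_{i,p}$. We write $x\in\mathbb R^{nd}$ for the state, $x^p=(x_{i,p})_{i\in\mathcal V}$ for its part on topic $p$, and $|\cdot|$ for the Euclidean norm.

Each edge $e=(i,j)$ has a constant symmetric coupling matrix $K^e=K^{i,j}=K^{j,i}=[k^e_{p,q}]$ with nonnegative entries. The cooperative dynamics of [1] reads

$$
\dot x_{i,p}=\sum_{j:(i,j)\in\mathcal E}\Big[k^{i,j}_{p,p}\,g(x_{j,p}-x_{i,p})+s(x_{j,p}-x_{i,p})\sum_{q\ne p}k^{i,j}_{p,q}\,\sigma(x_{j,q}-x_{i,q})\Big],
\tag{1}
$$

where $\sigma(z)=z\,s(z)$. Two feedback laws are defined in [1, (2)–(5)].

*1) Inverse-proportional feedbacks:* $g(z)=z$ and $s(z)=s_0(z)$.

*2) Proportional feedbacks:* $g(z)=z/(c_2z^2+c_1|z|+c_0)$ and $s(z)=s_0(z)/(c_1|z|+c_0)$, with $c_0,c_1,c_2>0$.

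Here $s_0$ is the sign function, the power $\operatorname{sign}(z)|z|^\alpha$ with $0<\alpha<1$, or the sigmoid

$$
s_0(z)=\frac{2}{1+e^{-k_ez}}-1=\tanh(k_ez/2),\qquad k_e>0.
$$

The computations in [1, (11), (15)] put the sign factors on the diagonal as well. This corresponds to $g=s\sigma$, which is a different model when $s_0$ is the sigmoid. All these versions satisfy the following standing assumption.

**Assumption 1.** The functions $g$ and $s$ are odd and are positive on $(0,\infty)$. The function $g$ is continuous, and $s$ is locally bounded and continuous away from $0$.

The sigmoid versions also satisfy the next assumption.

**Assumption 2 (Smooth feedbacks).** The function $s$ has a locally Lipschitz derivative, $s'(0)>0$, and one of the following holds:

- **(L)** *Linear direct coupling:* $g$ has a locally Lipschitz derivative and $g'(0)>0$.
- **(C)** *Cubic direct coupling:* $g=s\sigma$.

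Both feedback laws above, with the sigmoid and any $k_e>0$, fall under (L).

Orient each edge $e=(i,j)$, and define $b_{e,p}\in\mathbb R^{nd}$ by $z_{e,p}(x)=x_{j,p}-x_{i,p}=\langle b_{e,p},x\rangle$. Then (1) becomes

$$
\dot x=f(x)=-\sum_{e,p}\Big[k^e_{p,p}\,g(z_{e,p})+s(z_{e,p})\sum_{q\neq p}k^e_{p,q}\,\sigma(z_{e,q})\Big]b_{e,p}.
\tag{2}
$$

If $s$ is discontinuous, solutions are taken in the sense of Filippov [10]. The function $\sigma$ is always continuous. A Filippov solution therefore satisfies (2) for almost every $t$, with the factor $s(z_{e,p})$ replaced by a number $s_{e,p}(t)$ that equals $s(z_{e,p})$ whenever $z_{e,p}\ne0$. In particular, $s_{e,p}z_{e,p}=\sigma(z_{e,p})$.

**Definition 1.** A *pattern* is a tuple $\Pi=(\Pi_1,\dots,\Pi_d)$ of partitions of $\mathcal V$. In the pattern $\Pi(x)$ of a state $x$, agents $i$ and $j$ share a block of $\Pi_p$ exactly when $x_{i,p}=x_{j,p}$. A partition *cuts* an edge if the ends of the edge lie in different blocks. A pattern $\Pi'$ *refines* $\Pi$ if, for every $p$, each block of $\Pi'_p$ lies in a block of $\Pi_p$.

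A convergent solution reaches *consensus on topic $p$* if, in the pattern of its limit, $\Pi_p$ has one block. It reaches *complete consensus* if this holds for every $p$.

**Definition 2.** A pattern is *admissible* if, whenever $k^e_{p,q}>0$, the edge $e$ is not cut by both $\Pi_p$ and $\Pi_q$. The case $p=q$ is included.

**Definition 3.** The *direct graph* $\mathcal G_p$ has vertex set $\mathcal V$ and the edges $e$ with $k^e_{p,p}>0$. The network is *all-topic coupled* if every $\mathcal G_p$ is connected. The *effective graph* $\mathcal G_p(\Pi)$ is obtained from $\mathcal G_p$ by adding every edge $e$ that is cut by some $\Pi_q$ with $q\ne p$ and $k^e_{p,q}>0$. A pattern is *saturated* if, for every $p$, the blocks of $\Pi_p$ are the connected components of $\mathcal G_p(\Pi)$.

**Example 1.** Take two agents joined by one edge. Their coupling graph has vertex set $\mathcal T$, with $p$ and $q$ adjacent when $k_{p,q}>0$, and with a loop at $p$ when $k_{p,p}>0$. A pattern is determined by the set of topics on which the agents disagree. It is admissible when this set is an independent set of loop-free vertices, and saturated when it is a maximal such set.

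## III. Analysis

We first treat all feedback laws, and then classify the generic outcomes for smooth ones.

### A. Case of General Feedbacks

**Lemma 1.** A pattern is saturated if and only if it is admissible and no other admissible pattern refines it. Hence every admissible pattern is refined by a saturated one.

*Proof.* The constraints of Definition 2 that involve topic $p$ say exactly that $\Pi_p$ cuts no edge of $\mathcal G_p(\Pi)$. So saturated patterns are admissible.

The graph $\mathcal G_p(\Pi)$ does not depend on $\Pi_p$. If $\Pi$ is admissible but not saturated, we can therefore replace some $\Pi_p$ by the strictly finer partition into components of $\mathcal G_p(\Pi)$, and the pattern stays admissible.

Conversely, let $\Pi$ be saturated and let $\Pi'$ be an admissible refinement. Then $\mathcal G_p(\Pi)\subseteq\mathcal G_p(\Pi')$, so $\Pi_p'$ splits no component of $\mathcal G_p(\Pi)$. Thus $\Pi'=\Pi$. ∎

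For a state $x^*$, let $\Delta$ be the smallest nonzero value of $|x^*_{i,p}-x^*_{j,p}|$ over all $i,j,p$, with $\Delta=1$ if there is none. Let $B(x^*)$ be the open ball of radius $\Delta/3$ about $x^*$. In this ball each difference $x_{i,p}-x_{j,p}$ is within $\sqrt2\Delta/3<\Delta/2$ of its value at $x^*$. In particular, $\Pi(x)$ refines $\Pi(x^*)$ for all $x\in B(x^*)$.

The next lemma uses the distance to an equilibrium as a Lyapunov function, as Stamoulas and Rathinam [11] do for bounded-confidence models.

**Lemma 2.** If $\Pi(x^*)$ is admissible, then $|x(t)-x^*|$ is nonincreasing along every solution that starts in $B(x^*)$.

*Proof.* It suffices to show that $\langle x-x^*,\dot x\rangle\le0$ in $B(x^*)$. Fix an edge, omit its index, and put $z_p^*=z_p(x^*)$.

If $k_{p,p}>0$, then $z_p^*=0$, and the direct term contributes $-k_{p,p}g(z_p)z_p\le0$.

If $k_{p,q}>0$ with $p\ne q$, we may assume by symmetry that $z^*_q=0$. The terms $(p,q)$ and $(q,p)$ together contribute

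$$
-k_{p,q}\big[s_p\sigma(z_q)(z_p-z_p^*)+\sigma(z_q)\sigma(z_p)\big]
=-k_{p,q}\,\sigma(z_q)\,s_p\,(2z_p-z_p^*).
$$

This is nonpositive if $z_p^*=0$. If $z_p^*\ne0$, then $|z_p-z_p^*|<|z_p^*|/2$. So $s_p$ and $2z_p-z_p^*$ both have the sign of $z_p^*$, and the contribution is again nonpositive. ∎

**Theorem 1.** Under Assumption 1, the following hold for all symmetric nonnegative coupling matrices.

1. The equilibria are the states with admissible pattern. Each is Lyapunov stable, and every solution converges to one of them.
2. If $\Pi(x^*)$ is saturated, then every solution starting in $B(x^*)$ has limit pattern $\Pi(x^*)$.
3. Topic $p$ reaches consensus along every solution if and only if $\mathcal G_p$ is connected. If $\mathcal G_p$ is disconnected, consensus on $p$ fails for all solutions starting in some open ball.

*Proof.* Along a solution, $\frac{d}{dt}\frac12|x|^2=-D(x)$, where

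$$
D(x)=\sum_{e}\Big[\sum_pk^e_{p,p}z_{e,p}\,g(z_{e,p})+\sum_{p\ne q}k^e_{p,q}\,\sigma(z_{e,p})\sigma(z_{e,q})\Big].
$$

The function $D$ is continuous and nonnegative, and it vanishes exactly at the states with admissible pattern. So every equilibrium is such a state. By Lemma 2, every such state is a stable equilibrium.

Solutions are bounded, exist for all $t\ge0$, and satisfy $\int_0^\infty D\,dt<\infty$. Each solution therefore has a limit point $x^*$ with $D(x^*)=0$. By Lemma 2 it converges to $x^*$. This proves 1).

A solution starting in $B(x^*)$ has its limit in $B(x^*)$. Its limit pattern is thus an admissible refinement of $\Pi(x^*)$, and Lemma 1 gives 2).

If $\mathcal G_p$ is connected, then $\Pi_p$ has one block in every admissible pattern. Otherwise, let $x^*_{i,p}=1$ on one component of $\mathcal G_p$, and let all other coordinates of $x^*$ be zero. Then $\Pi(x^*)$ is admissible, and the limit pattern of every solution from $B(x^*)$ refines it. This proves 3). ∎

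**Remark 1.** If every $K^e$ is positive semidefinite, then $k^e_{p,q}>0$ implies $k^e_{p,p}>0$. The topic consensus graph of [1] and all the graphs $\mathcal G_p(\Pi)$ then equal $\mathcal G_p$, and there is only one saturated pattern. Theorem 1 therefore contains [1, Theorem 3] for these matrices. It also contains [1, Theorem 4].

### B. Case of Smooth Feedbacks

Assumption 2 is in force in this subsection, so $f$ is $C^1$. We will show that the unsaturated equilibria, although stable, together attract only a null set. The idea is to magnify the approach to the limit by $\sqrt t$. The magnified solution converges to a critical point of a quartic polynomial, and for an unsaturated pattern every such point has an unstable direction.

Fix an admissible pattern $\Pi$. Divide the triples $(e,p,q)$ with $k^e_{p,q}>0$ into three classes:

- $\mathcal I_1$ consists of those for which $\Pi_q$ cuts $e$ and, in case (L), also those with $p=q$.
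- $\mathcal I_2$ consists of those for which $\Pi_p$ cuts $e$.
- $\mathcal I_3$ consists of the rest.

The classes are disjoint by admissibility. If $(e,p,q)\in\mathcal I_2$, then $(e,q,p)\in\mathcal I_1$. The class $\mathcal I_3$ is symmetric in $p$ and $q$.

Split (2) accordingly as $f=f_1+f_2+f_3$. In both cases (L) and (C), every term of $f_2$ and $f_3$ has the form $-k^e_{p,q}\,s(z_{e,p})\sigma(z_{e,q})\,b_{e,p}$. Define

$$
\begin{aligned}
Z&=\{x:\ x^p\text{ is constant on each block of }\Pi_p,\text{ for all }p\},\\
W&=\operatorname{span}\{b_{e,p}:(e,p,q)\in\mathcal I_1\},\\
Y&=(Z+W)^\perp .
\end{aligned}
$$

For a triple in $\mathcal I_1\cup\mathcal I_3$, the partition $\Pi_p$ does not cut $e$, so $b_{e,p}\perp Z$. Hence $\mathbb R^{nd}=Z\oplus Y\oplus W$ orthogonally, and we write $x=a+y+w$. Each of the three spaces is the direct sum of its parts on the individual topics. The definitions give the following facts.

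- **(F1)** $f_1$ takes values in $W$, and $z_{e,p}(x)=z_{e,p}(w)$ for $(e,p,q)\in\mathcal I_1$.
- **(F2)** $z_{e,q}(x)=z_{e,q}(w)$ for $(e,p,q)\in\mathcal I_2$.
- **(F3)** $f_3$ takes values in $Y\oplus W$, and $f_3(x)=f_3(y+w)$.

For a state $x^*$ with pattern $\Pi$, put

$$
M(x^*)=\sum_{\mathcal I_1}k^e_{p,q}\,\mu^e_{p,q}\,b_{e,p}b_{e,p}^T,
\qquad
\mu^e_{p,q}=\begin{cases}g'(0),&p=q,\\ s'(0)\,\sigma(z_{e,q}(x^*)),&p\ne q.\end{cases}
$$

All the coefficients are positive. So there is $\mu>0$ with $\langle w,M(x^*)w\rangle\ge\mu|w|^2$ on $W$.

Finally, put $\kappa=s'(0)^2$ and

$$
F(x)=\frac\kappa4\sum_{\mathcal I_3}k^e_{p,q}\,z_{e,p}^2z_{e,q}^2,
\qquad
H(u)=F(u)-\frac14|u|^2\quad(u\in Y).
$$

By the symmetry of $\mathcal I_3$,

$$
\nabla F=\kappa\sum_{\mathcal I_3}k^e_{p,q}\,z_{e,p}z_{e,q}^2\,b_{e,p}\in Y\oplus W .
$$

We write $\nabla_YF$ for its $Y$-component. Derivatives of $H$ are always taken within $Y$. The letters $c,C$ denote positive constants that may change from line to line.

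**Lemma 3.** For $y\in Y$ and $(e,p,q)\in\mathcal I_3$,

$$
\kappa\, k^e_{p,q}\,|z_{e,p}(y)|\,z_{e,q}(y)^2\le\sqrt n\,|\nabla_YF(y)|.
\tag{3}
$$

Consequently, $|\nabla F(y)|+F(y)^{3/4}\le C|\nabla_YF(y)|$.

*Proof.* Let $e=(i,j)$, and assume that $y_{i,p}\ne y_{j,p}$. Choose $r$ strictly between these two numbers. Let $\chi\in\mathbb R^{nd}$ be the indicator vector of $\{(l,p):y_{l,p}>r\}$.

Each $z_{e',p'}(\chi)$ is either zero or the sign of $z_{e',p'}(y)$, and it is zero whenever $z_{e',p'}(y)=0$. Since $y\perp W$, it follows that $\chi\perp W$. Hence

$$
\langle\nabla_YF(y),\chi\rangle=\kappa\sum_{(e',p',q')\in\mathcal I_3}k^{e'}_{p',q'}\,z_{e',p'}(y)\,z_{e',q'}(y)^2\,z_{e',p'}(\chi).
$$

All terms are nonnegative, and one of them is the left side of (3). As $|\chi|\le\sqrt n$, this proves (3).

The last assertion follows from (3), the symmetry of $\mathcal I_3$, and the inequality $|z\tilde z|^{3/2}\le\max\{|z|\tilde z^2,|\tilde z|z^2\}$. ∎

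The next proof uses the finite-length argument of Łojasiewicz [12], in its form for gradient-like curves (see [13]). It also uses his inequality: for a real polynomial $P$ and a point $\zeta_0$, there are $c>0$ and $\theta\in(0,1)$ such that $|\nabla P|\ge c|P-P(\zeta_0)|^\theta$ near $\zeta_0$.

**Lemma 4.** Let $x(t)\to x^*$ with $\Pi(x^*)=\Pi$. Then one of the following holds:

- The convergence is exponential.
- We have $a-x^*=O(t^{-2})$ and $w=O(t^{-3/2})$, and $\sqrt t\,y$ converges to a nonzero critical point of $H$.

In both cases, $t|w|\to0$ and $\sqrt t\,y$ converges to a critical point of $H$.

*Proof.* We may assume that the solution is not constant. All estimates below are for large $t$. Put $M=M(x^*)$, $\rho=|x-x^*|$ and $\gamma=|\nabla_YF(y)|$. Since $x^*\in Z$, we have $|y|,|w|\le\rho\to0$. Also, $\gamma=O(|y|^3)$.

*Step 1: Local equations.* Near zero,

$$
s'(z)=s'(0)+O(z),\qquad \sigma(z)=s'(0)z^2+O(z^3),\qquad \sigma'(z)=2s'(0)z+O(z^2).
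\tag{4}
$$

By (F1) and (F2), $f_1=-Mw+O(\rho|w|)$ and $f_2=O(|w|^2)$. Since $Df_3(\xi)=O(|\xi|^2)$, (F3) gives

$$
f_3(x)=f_3(y)+O\big((|y|+|w|)^2|w|\big).
$$

Each term of $f_3(y)$ equals the corresponding term of $-\nabla F(y)$ times $1+O(|y|)$. By (3), therefore, $f_3(y)=-\nabla F(y)+O(|y|\gamma)$. Projecting, and using Lemma 3 for the last line, we obtain

$$
\begin{aligned}
\dot a&=O(|w|^2),\\
\dot y&=-\nabla_YF(y)+O\big(|y|\gamma+|y|^2|w|+|w|^2\big),\\
\dot w&=-Mw+O(\gamma+\rho|w|).
\end{aligned}
\tag{5}
$$

Hence, for a fixed constant $C_1>0$,

$$
\frac d{dt}F(y)\le-\gamma^2+C\rho\gamma(\gamma+|w|),\qquad
\frac d{dt}|w|^2\le-\mu|w|^2+C_1\gamma^2 .
\tag{6}
$$

*Step 2: A length estimate.* Let $E=F(y)+|w|^2/(2C_1)$. If $E=0$ at some time, then $w=0$ and $\gamma=0$, so (5) shows that the solution is constant. Thus $E>0$.

By (6), $\dot E\le-c(\gamma+|w|)^2$. By Lemma 3 and (5), both $E^{3/4}$ and $|\dot y|$ are at most $C(\gamma+|w|)$. It follows that $-\frac d{dt}E^{1/4}\ge c|\dot y|$. Since $y\to0$, integration from $t$ to $\infty$ gives

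$$
|y|^4\le C\big(F(y)+|w|^2\big).
\tag{7}
$$

*Step 3: Two regimes.* If $|w|=|y|$ at some time, their common value is positive, and (5) and (6) give

$$
\frac d{dt}\big(|w|^2-|y|^2\big)\le-\mu|w|^2+C|w|^3<0 .
$$

So either $|w|>|y|$ for all large $t$, or $|w|\le|y|$ for all large $t$.

In the first regime, $\gamma=O(|w|^3)$, and (6) shows that $w$ decays exponentially. So do $y$ and $\dot a$. This is the first alternative of the lemma.

In the second regime, $y\neq0$ and $|\dot y|\le C|y|^2$. By (6), the ratio $\ell=|w|^2/|y|^6$ satisfies $\dot\ell\le-(\mu-C|y|)\ell+C$, so it is bounded. Thus $w=O(|y|^3)$. Now (7) and (5) give

$$
c|y|^4\le F(y)\le C|y|^4,\qquad \dot y=-\nabla_YF(y)+O(|y|^4).
\tag{8}
$$

Since $\langle y,\nabla_YF(y)\rangle=4F(y)$, we have

$$
\frac d{dt}|y|^{-2}=\frac{8F(y)}{|y|^4}+O(|y|)\in[c,C].
$$

Therefore $c\le\sqrt t\,|y|\le C$. It follows that $w=O(t^{-3/2})$ and, by (5), that $a-x^*=O(t^{-2})$.

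*Step 4: Convergence after rescaling.* In the second regime, put $u=\sqrt t\,y$, $\nu=t^{-1/2}$ and $\tau=\log t$. A prime denotes $d/d\tau$. By (8),

$$
u'=-\nabla H(u)+O(\nu),\qquad \nu'=-\nu/2 .
$$

Let $\zeta=(u,\nu)$ and $P(\zeta)=H(u)+A\nu^2$, where $A$ is a large constant. Then

$$
P'\le-c\big(|\nabla H|+\nu\big)^2<0,\qquad |\zeta'|+|\nabla P|\le C\big(|\nabla H|+\nu\big).
\tag{9}
$$

The curve $\zeta$ is bounded. So $P$ decreases strictly to a value $P_\infty$, which $P$ takes at every limit point of $\zeta$.

Cover the compact limit set by finitely many neighborhoods on which the Łojasiewicz inequality holds, and let $\theta$ be the largest exponent. Then $|\nabla P|\ge c(P-P_\infty)^\theta$ for large $\tau$. With (9), this gives

$$
-\big((P-P_\infty)^{1-\theta}\big)'\ge c|\zeta'| .
$$

Hence $\zeta$ has finite length, and $u$ converges. Its limit is nonzero by Step 3. The limit is critical because (9) gives $\int^\infty|\nabla H|^2d\tau<\infty$. ∎

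Let $k_{\rm dir}$ be the smallest positive diagonal entry of the coupling matrices, with $k_{\rm dir}=\infty$ if there is none. Let $k_{\rm cr}$ be their largest off-diagonal entry, with $k_{\rm cr}=0$ if $d=1$. In case (C), and only there, we need the gain condition

$$
k_{\rm dir}>2\,(nmd^2)^3\,k_{\rm cr}.
\tag{10}
$$

The next proof shifts amplitude between topics, much as Motzkin and Straus [14] shift weight between the vertices of a graph.

**Lemma 5.** Suppose that (L) holds, or that (C) and (10) hold. If $\Pi$ is not saturated, then the Hessian of $H$ has a negative eigenvalue at every critical point.

*Proof.* For some topic $r$, the components of $\mathcal G_r(\Pi)$ strictly refine $\Pi_r$. Hence there is a nonzero vector $h\perp Z$ that is supported on topic $r$ and constant on each of these components. Every triple $(e,r,q)\in\mathcal I_1$ has its edge in $\mathcal G_r(\Pi)$, so $h\perp W$. Thus $h\in Y$, and $Y\ne\{0\}$.

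Suppose that $u$ is a critical point with $D^2H(u)$ positive semidefinite. For $\lambda\in(0,\infty)^d$, the vector $u_\lambda=(\sqrt{\lambda_p}\,u^p)_{p\in\mathcal T}$ lies in $Y$, and

$$
H(u_\lambda)=\lambda^TN\lambda-\frac14\sum_p\lambda_p|u^p|^2,
\qquad
N_{p,q}=\frac\kappa4\sum_{e:(e,p,q)\in\mathcal I_3}k^e_{p,q}\,z_{e,p}(u)^2z_{e,q}(u)^2 .
$$

Because $\nabla H(u)=0$, the Hessian $2N$ of this function at $\lambda=\mathbf 1$ is the pullback of $D^2H(u)$. So $N$ is positive semidefinite. Moreover, $\nabla_YF(u)=u/2$, and Euler's identity gives

$$
\tfrac18|u|^2=F(u)=\mathbf 1^TN\mathbf 1\le d\operatorname{tr}N .
\tag{11}
$$

If $\operatorname{tr}N=0$, then $u=0$. This is impossible, since $D^2H(0)=-\frac12I$ on the nonzero space $Y$. In case (L), the class $\mathcal I_3$ has no triple with $p=q$. So $\operatorname{tr}N=0$, and this case is settled.

It remains to treat case (C) with $\operatorname{tr}N>0$. Let $\Theta>0$ be the largest of the numbers $\kappa k^e_{p,p}z_{e,p}(u)^4$. By (11), $|u|^2\le2md^2\Theta$. For the maximizing pair $(e,p)$, inequality (3) gives $\kappa k^e_{p,p}|z_{e,p}(u)|^3\le\sqrt n\,|u|/2$. Therefore

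$$
\Theta^3=\frac{\big(\kappa k^e_{p,p}|z_{e,p}(u)|^3\big)^4}{\kappa k^e_{p,p}}\le\frac{n^2|u|^4}{16\,\kappa k_{\rm dir}} .
$$

The two bounds together give $\kappa|u|^2\le n^2m^3d^6/(2k_{\rm dir})$.

Now $z_{e,r}(h)=0$ whenever $k^e_{r,r}>0$. Also, $\sum_qz_{e,q}(u)^2\le2|u|^2$ and $\sum_ez_{e,r}(h)^2\le n|h|^2$. Hence

$$
D^2F(u)[h,h]\le\kappa k_{\rm cr}\sum_e\sum_{q\ne r}z_{e,q}(u)^2z_{e,r}(h)^2
\le(nmd^2)^3\frac{k_{\rm cr}}{k_{\rm dir}}|h|^2<\frac12|h|^2 .
$$

Thus $D^2H(u)[h,h]<0$, a contradiction. ∎

The equilibria form a continuum, so it is not enough to show that each one attracts a null set. The next lemma handles all nearby limits at once. Its proof is an invariant-cone argument of the kind used in stable manifold theory [7].

**Lemma 6.** Let $\Pi(a_0)=\Pi$, and let $u_0\in Y$ be such that $D^2H(u_0)$ has a negative eigenvalue. There are $\varepsilon>0$ and $T_0\geq1$ with the following property. For each $T\ge T_0$, the initial states whose solutions lie in

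$$
\Omega_t=\big\{a+y+w:\ |a-a_0|\le\varepsilon,\ \ |\sqrt t\,y-u_0|\le\varepsilon,\ \ |w|\le1/t\big\}
$$

for all $t\ge T$ form a Lebesgue null set.

*Proof.* Put $M=M(a_0)$ and $\eta=\varepsilon+t^{-1/2}$. The constants below do not depend on $\varepsilon\le1$ or on $t\ge1$.

Let $\delta=\delta_a+\delta_y+\delta_w\in Z\oplus Y\oplus W$. Differentiating term by term, and using (F1)–(F3) and (4), we find that on $\Omega_t$

$$
\begin{aligned}
Df_1\,\delta&=-M\delta_w+O\big(\eta|\delta_w|+t^{-1}|\delta|\big),\\
Df_2\,\delta&=O\big(t^{-1}|\delta_w|+t^{-2}|\delta|\big),\\
Df_3\,\delta&=-t^{-1}D^2F(u_0)(\delta_y+\delta_w)+O\big(\eta t^{-1}|\delta_y+\delta_w|\big).
\end{aligned}
\tag{12}
$$

The first line uses $|x-a_0|=O(\eta)$ and $s(z_{e,p}(w))=O(t^{-1})$. The second uses $\sigma'(z_{e,q}(w))=O(t^{-1})$ and $\sigma(z_{e,q}(w))=O(t^{-2})$. The third uses $Df_3(\xi)=-D^2F(\xi)+O(|\xi|^3)$ at $\xi=y+w=t^{-1/2}(u_0+O(\eta))$.

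Now let $\delta(t)$ be the difference of two solutions that lie in $\Omega_t$ for all $t\ge T$. The set $\Omega_t$ is convex, so $\dot\delta$ is obtained by averaging the sum of the expressions in (12) along a segment. Set

$$
v=t^{1/2}\delta_y,\qquad\omega=t^{1/4}\delta_w,\qquad R^2=|\delta_a|^2+|v|^2,\qquad\Lambda=-D^2H(u_0).
$$

Then $|\delta|\le R+t^{-1/4}|\omega|$. Recall that $f_1\in W$ and $f_3\perp Z$. With a prime denoting $t\,d/dt$, we obtain

$$
\begin{aligned}
\delta_a'&=O\big(t^{-1}R+t^{-1/4}|\omega|\big),\\
v'&=\Lambda v+O\big(\eta R+t^{1/4}|\omega|\big),\\
\omega'&=-tM\omega+O\big(\eta t|\omega|+t^{1/4}R\big).
\end{aligned}
$$

Let $Y^+\neq\{0\}$ be the span of the eigenvectors of $\Lambda$ with positive eigenvalues, and let $\beta$ be the smallest of these eigenvalues. Write $v=v^++v^-$ with $v^+\in Y^+$ and $v^-\perp Y^+$. Define

$$
Q=|v^+|^2-|v^-|^2-|\delta_a|^2-|\omega|^2 .
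$$

Then

$$
\tfrac12Q'\ge\beta|v^+|^2+(\mu-C\eta)\,t|\omega|^2-C\eta R^2-Ct^{1/4}R|\omega| .
$$

The last term has absolute value at most $\frac\mu2t|\omega|^2+Ct^{-1/2}R^2$. For small $\varepsilon$ and large $T_0$, it follows that

$$
\tfrac12Q'\ge\beta|v^+|^2-\tfrac\beta2R^2\ge\tfrac\beta2Q\qquad(t\ge T).
$$

Hence $Q(t)\ge(t/T)^\beta Q(T)$. But $Q\le|v|^2\le4\varepsilon^2$, so $Q(T)\le0$. In particular, $\delta(T)$ is not a nonzero vector of $Y^+$.

Let $\Phi_t$ be the flow, and let $S$ be the closed set of states $\xi$ such that $\Phi_{t-T}(\xi)\in\Omega_t$ for all $t\ge T$. Fix a nonzero vector of $Y^+$. We have shown that $S$ meets each line parallel to this vector at most once. By Fubini's theorem, $S$ is null. Since $\Phi_T$ is a $C^1$ diffeomorphism onto an open set, $\Phi_T^{-1}(S)$ is null as well. ∎

We can now prove the main theorem. Let $\mathcal B_\Pi$ be the set of initial states whose solutions have limit pattern $\Pi$.

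**Theorem 2.** Let the coupling matrices be symmetric and nonnegative, and let Assumptions 1 and 2 hold. In case (C), assume also (10).

1. If $\Pi$ is saturated, then $\mathcal B_\Pi$ is open and nonempty. In case (L), every solution starting in it converges exponentially.
2. If $\Pi$ is not saturated, then $\mathcal B_\Pi$ has Lebesgue measure zero.

Hence the initial states with a saturated limit pattern form an open dense set of full measure.

*Proof.* 1) Every state with pattern $\Pi$ is an equilibrium, so $\mathcal B_\Pi$ is nonempty. A solution from $\mathcal B_\Pi$ with limit $x^*$ enters $B(x^*)$. By continuous dependence, so do the solutions from all nearby initial states. By Theorem 1, these have limit pattern $\Pi$. Thus $\mathcal B_\Pi$ is open.

In case (L), $W$ is spanned by the vectors $b_{e,p}$ with $e$ in $\mathcal G_p(\Pi)$. Saturation then gives $W^\perp=Z$, so $Y=\{0\}$. This excludes the second alternative of Lemma 4.

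2) If $\Pi$ is not admissible, then $\mathcal B_\Pi$ is empty. Otherwise, let $\mathcal A$ be the set of pairs $(a_0,u_0)\in Z\times Y$ with $\Pi(a_0)=\Pi$ and $\nabla H(u_0)=0$. By Lemma 5, Lemma 6 applies to each pair. It provides an open neighborhood

$$
\{(a,u):|a-a_0|<\varepsilon,\ |u-u_0|<\varepsilon\}.
$$

As in [8], we use Lindelöf's theorem to cover $\mathcal A$ by countably many of these neighborhoods.

Take a solution starting in $\mathcal B_\Pi$. By Lemma 4, $(a,\sqrt t\,y)$ converges to a point of $\mathcal A$, and $t|w|\to0$. So, for one of the chosen neighborhoods and some integer $T\ge T_0$, the solution lies in $\Omega_t$ for all $t\ge T$. By Lemma 6, $\mathcal B_\Pi$ is contained in a countable union of null sets.

The last assertion follows because every solution converges and there are finitely many patterns. ∎

**Remark 2.** By Lemma 4, every solution converges either exponentially or at the exact order $t^{-1/2}$. In case (L), the slow solutions start in a null set. They do occur: take two agents, $K=\begin{bmatrix}0&1\\1&0\end{bmatrix}$, and the same nonzero difference $z$ on both topics. Then $\dot z=-2s(z)\sigma(z)\sim-2\kappa z^3$.

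### C. Consensus with Positive Probability

Let the initial state be drawn from a distribution with an everywhere positive density. An event then has positive probability exactly when it has positive Lebesgue measure. As in [1], a network is *homogeneous* if all its coupling matrices have their nonzero entries in the same positions.

**Corollary 1.** Under the hypotheses of Theorem 2, the following hold.

1. If the network is all-topic coupled, complete consensus is reached from every initial state. Otherwise it has probability zero.
2. Topic $p$ reaches consensus with positive probability if and only if $\mathcal G_p(\Pi)$ is connected for some admissible $\Pi$.
3. Suppose that $\mathcal G$ is a tree, or that the network is connected and homogeneous. Then the condition in 2) holds if and only if, on every edge $e$, either $k^e_{p,p}>0$ or there is a topic $q$ with $k^e_{p,q}>0$ and $k^e_{q,q}=0$.

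*Proof.* 1) The complete consensus pattern cuts no edge, so its effective graphs are the graphs $\mathcal G_p$. It is therefore saturated exactly when the network is all-topic coupled. Apply Theorems 1 and 2.

2) By Theorem 2, the probability is positive exactly when $\mathcal G_p(\Pi)$ is connected for some saturated $\Pi$. Every admissible pattern has a saturated refinement, and refinement only adds edges to the effective graphs.

3) An edge that violates the stated condition belongs to $\mathcal G_p(\Pi)$ for no admissible $\Pi$. In a tree, this disconnects $\mathcal G_p(\Pi)$. In a homogeneous network, all edges then violate the condition.

Conversely, suppose that the condition holds. In a tree, choose a suitable topic $q(e)$ for each edge with $k^e_{p,p}=0$. Let $\Pi_q$ be the partition into the components that remain after deleting the edges with $q(e)=q$. Each edge is cut by at most one topic, and that topic has no direct coupling on it. So $\Pi$ is admissible, and $\mathcal G_p(\Pi)=\mathcal G$.

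In a homogeneous network, either $\mathcal G_p=\mathcal G$ or one topic $q$ is suitable for all edges. In the latter case, let $\Pi_q$ consist of singletons and let every other partition have one block. Again $\Pi$ is admissible and $\mathcal G_p(\Pi)=\mathcal G$. ∎

For general networks, no polynomial-time test can replace the condition in 2) unless P = NP.

**Theorem 3.** Fix feedbacks satisfying Assumptions 1 and 2, in case (L). Deciding whether a given topic reaches consensus with positive probability is NP-complete, even for $d=3$ and coupling matrices with entries in $\{0,1\}$.

*Proof.* By Corollary 1, an admissible pattern with $\mathcal G_p(\Pi)$ connected is a certificate, so the problem is in NP. We reduce from satisfiability of formulas in conjunctive normal form, which is NP-complete [15]. The given topic is $p=3$.

Take an agent $o$, an agent $v$ for each variable, an agent $c$ for each clause, and an agent $l$ for each occurrence of a variable in a clause. Put $q(l)=1$ for a positive occurrence and $q(l)=2$ for a negated one. For each variable $v$, and each occurrence $l$ of $v$ in a clause $c$, use the following edges. Matrix entries that are not listed are zero.

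| Edge | Entries equal to 1 |
|---|---|
| $(o,v)$ | $k_{3,3},\ k_{1,2},\ k_{2,1}$ |
| $(l,v)$ | $k_{q(l),q(l)}$ |
| $(l,c)$ | $k_{3,3}$ |
| $(l,o)$ | $k_{3,q(l)},\ k_{q(l),3}$ |

Let $\Pi$ be admissible. Then $l$ and $v$ share a block of $\Pi_{q(l)}$. So $\mathcal G_3(\Pi)$ consists of the edges $(o,v)$, the edges $(l,c)$, and those edges $(l,o)$ for which $\Pi_{q(l)}$ cuts $(o,v)$. It is connected exactly when every clause has an occurrence of this last kind.

At most one of $\Pi_1,\Pi_2$ cuts $(o,v)$. If $\mathcal G_3(\Pi)$ is connected, we therefore satisfy the formula by making $v$ true exactly when $\Pi_1$ cuts $(o,v)$.

Conversely, take a satisfying assignment. Let $\Pi_1$ separate the true variables and their positive occurrences from all other agents. Let $\Pi_2$ separate the false variables and their negated occurrences from all other agents. Let $\Pi_3$ have one block. This pattern is admissible, and $\mathcal G_3(\Pi)$ is connected. ∎

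## IV. Examples

The examples in this section are worked out analytically.

### A. Case of Smooth Feedbacks

Consider the five-agent network of [1, Section IV-B], with edges $(1,2)$, $(1,3)$, $(2,3)$, $(3,4)$ and $(4,5)$. Use either feedback law of Section II with the sigmoid, so that (L) holds. All three topics are directly coupled on every edge except the bridge $(3,4)$. Two choices for the bridge are studied in [1]:

$$
K^{3,4}_{\rm a}=\begin{bmatrix}0&1&0\\1&0&1\\0&1&1\end{bmatrix},\qquad
K^{3,4}_{\rm b}=\begin{bmatrix}1&1&0\\1&0&1\\0&1&1\end{bmatrix}.
$$

In an admissible pattern, each topic is either in consensus or split into $\{1,2,3\}$ and $\{4,5\}$.

With $K^{3,4}_{\rm a}$ there are two saturated patterns. In the first only topic 1 splits, and in the second only topic 2 splits. The first is the outcome simulated in [1]. By Theorem 2, the second also occurs on an open set, and complete consensus has probability zero.

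With $K^{3,4}_{\rm b}$ the only saturated pattern splits topic 2. So topic 2 fails to reach consensus from almost every initial state, for every $k_e$. A simulation in [1] reports complete consensus for this matrix. Under (L), exact consensus is a null event. The next subsection shows that the other versions of the model can behave differently.

### B. Cases Outside Theorem 2

Take two agents and $K=\begin{bmatrix}1&k\\k&0\end{bmatrix}$ with $k>0$. This network is not all-topic coupled. The two opinion differences satisfy

$$
\dot z_1=-2g(z_1)-2k\,s(z_1)\sigma(z_2),\qquad \dot z_2=-2k\,s(z_2)\sigma(z_1).
$$

Both $|z_1|$ and $|z_2|$ are nonincreasing, and $z_1\to0$ by Theorem 1.

**Example 2 (Smoothness cannot be dropped).** Let $k=1$, $g(z)=z$ and $s(z)=\operatorname{sign}(z)|z|^\alpha$ with $0\le\alpha<1$. Suppose that

$$
1<z_1(0)<2,\qquad z_2(0)>0,\qquad z_2(0)^{1-\alpha}<(1-\alpha)/32 .
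$$

While $z_1>0$ we have $\dot z_1\ge-8$, so $z_1\ge1/2$ on $[0,1/16]$. On this interval, as long as $z_2>0$,

$$
\frac d{dt}z_2^{1-\alpha}=-2(1-\alpha)z_1^{1+\alpha}\le-\frac{1-\alpha}2 .
$$

So $z_2$ reaches zero and stays there. Complete consensus therefore holds on an open set.

**Example 3 (A gain condition is needed in case (C)).** Let $k=2$, $s(z)=\tanh(k_ez/2)$ and $g=s\sigma$. The quadrant $z_1,z_2>0$ is invariant. In it, the ratio $\psi=\sinh(k_ez_2/2)/\sinh(k_ez_1/2)$ satisfies

$$
\dot\psi=k_e\,\psi\,\big(2\sigma(z_2)-\sigma(z_1)\big).
$$

If $\psi\le1/2$, then $\sigma(z_2)/\sigma(z_1)\le1/4+o(1)$ as $z_1\to0$. So for small $\varepsilon$, the open set $\{0<z_1<\varepsilon,\ 0<\psi<1/2\}$ is forward invariant. On this set, $z_1\to0$ forces $z_2\to0$, and complete consensus again holds on an open set.

## V. Conclusion

For every feedback law considered, a topic reaches consensus from all initial states exactly when its direct couplings connect the agents. For sigmoid cross couplings and linear direct couplings, the patterns that occur with positive probability are exactly the saturated ones, whether or not the coupling matrices are semidefinite. In this setting, cross couplings can create consensus on a topic that lacks direct connectivity, but almost surely they do so only by leaving a lasting disagreement on another topic. The same classification holds for cubic direct couplings under (10).

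Two questions remain open. The factor in (10) is not claimed to be optimal, and its best value is unknown. For the discontinuous and fractional-power sign functions, Example 2 shows that unsaturated patterns can attract open sets, and we have not classified them.

## References

[1] H.-S. Ahn, Q. V. Tran, M. H. Trinh, K. L. Moore, M. Ye, and J. Liu, "Cooperative opinion dynamics on multiple interdependent topics: Modeling and analysis," arXiv:1807.04406, 2018.

[2] H.-S. Ahn, Q. V. Tran, M. H. Trinh, M. Ye, J. Liu, and K. L. Moore, "Opinion dynamics with cross-coupling topics: Modeling and analysis," *IEEE Trans. Computational Social Systems*, vol. 7, no. 3, 2020.

[3] S. E. Parsegov, A. V. Proskurnikov, R. Tempo, and N. E. Friedkin, "Novel multidimensional models of opinion dynamics in social networks," *IEEE Trans. Automatic Control*, vol. 62, no. 5, pp. 2270–2285, 2017.

[4] M. Ye, M. H. Trinh, Y.-H. Lim, B. D. O. Anderson, and H.-S. Ahn, "Continuous-time opinion dynamics on multiple interdependent topics," *Automatica*, vol. 115, 2020.

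[5] M. H. Trinh, C. V. Nguyen, Y.-H. Lim, and H.-S. Ahn, "Matrix-weighted consensus and its applications," *Automatica*, vol. 89, pp. 415–419, 2018.

[6] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Automatic Control*, vol. 58, no. 1, pp. 214–218, 2013.

[7] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

[8] I. Panageas and G. Piliouras, "Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions," in *Proc. Innovations in Theoretical Computer Science*, 2017.

[9] N. Mooij and I. Kryven, "Finding large independent sets in networks using competitive dynamics," arXiv:2409.01336, 2024.

[10] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[11] S. Tay Stamoulas and M. Rathinam, "Convergence, stability and robustness of multidimensional opinion dynamics in continuous time," arXiv:1507.05530, 2015.

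[12] S. Łojasiewicz, "Une propriété topologique des sous-ensembles analytiques réels," in *Les Équations aux Dérivées Partielles*. CNRS, 1963, pp. 87–89.

[13] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optimization*, vol. 16, no. 2, pp. 531–547, 2005.

[14] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canadian J. Mathematics*, vol. 17, pp. 533–540, 1965.

[15] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
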